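\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Moment tests as the only admissible\\
locally best invariant tests of normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that location-scale invariant tests of normality are subject to
a Stein phenomenon. For every sample size $n\ge7$, every level and every
differentiable one-parameter family of alternatives with a non-quadratic
score, the locally best invariant (LBI) test is admissible against small
departures if and only if it is based on a single standardized sample
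moment. In all other cases an exactly similar test, which also uses
Student's ratio, has strictly greater power at every location and scale.
Admissibility for two different sample sizes singles out the skewness
and the kurtosis. We also prove that the most powerful invariant tests
against the $t$, Cauchy, logistic, symmetric stable and
double-exponential families are inadmissible for $n\ge8$ at all but
countably many levels. Those against the uniform and the exponential
families are admissible.
\end{abstract}

\section{Introduction}

\cite{Pearson} expected the best criteria for small departures from
normality to be the moment coefficients of the sample, such as the
skewness and the kurtosis. \cite{TMK}, building on \cite{Ferguson},
supported this view for fixed sample size by showing that these two
statistics are locally best invariant against many families. They also
observed that other families give other LBI tests. The generalized
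hyperbolic family gives a combination of skewness and kurtosis, the
stable family gives a test for outliers, and contamination families give
an infinite-dimensional class of tests. So optimality among invariant
tests does not distinguish Pearson's criteria from their competitors.

In this paper we show that admissibility among \emph{all} tests does
distinguish them. An LBI test based on one sample moment cannot be
improved. Every other LBI test can be improved against small departures,
at all values of the location and the scale simultaneously, by letting
the decision depend on the ratio $\bar x/s$ of the sample mean to the
sample standard deviation.

The same phenomenon occurs against a fixed location-scale family. There
the standard solution is the most powerful invariant (MPI) test of
\cite{HS} and \cite{U70,U73}, which is maximin by the Hunt--Stein
theorem. We prove that it is inadmissible against the usual symmetric
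heavy-tailed families, except possibly at countably many levels.

With one unknown location parameter, \cite{LS} proved that the best
invariant test is admissible under a moment condition, and our
admissibility proofs use their argument. See \cite{BF} for related
results. \cite{PS} gave an inadmissible best invariant test with a
location parameter of dimension three or more. When location and scale
are both unknown, $\bar x/s$ was used to improve invariant
\emph{estimators} by \cite{Stein64} for the normal variance, by
\cite{Brown} for other scale parameters and by \cite{Zidek} for normal
quantiles. We borrow this idea. We know of no earlier result of this
kind for tests of univariate normality.

Section \ref{sec:lbi} states the characterization of moment tests and
Section \ref{sec:fixed} treats fixed alternatives. Section
\ref{sec:tools} constructs the improved tests and collects the general
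lemmas. The theorems are proved in Appendix \ref{app}.

\section{Admissibility of the locally best invariant test}
\label{sec:lbi}

Let $x_1,\dots,x_n$ be i.i.d.\ with density
$\tau^{-1}f((x-\xi)/\tau;\theta)$, where $\xi\in\R$, $\tau>0$,
$\theta\ge0$, and $f(\cdot;0)=\phi$ is the standard normal density. We
test $H_0:\theta=0$ at a level $0<\alpha<1$. Write
\[
s^2=\frac1n\sum_i(x_i-\bar x)^2,\quad z_i=\frac{x_i-\bar x}{s},\quad
\tilde m_r=\frac1n\sum_i z_i^r,\quad T=\frac{\bar x}{s}.
\]
Tests may be randomized. Invariant tests are functions of
$z=(z_1,\dots,z_n)$. Under $H_0$, $z$ is independent of $(\bar x,s)$ and
has the uniform distribution $\omega$ on the sphere $\sum z_i=0$,
$\sum z_i^2=n$.

Let $\psi_0$ be an invariant test of size $\alpha$. It is
\emph{admissible} against a set of alternatives if every level $\alpha$
test that is at least as powerful on this set has the same rejection
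probabilities as $\psi_0$, there and under $H_0$. We call it
\emph{strictly dominated} if some test has rejection probability exactly
$\alpha$ under every normal distribution and strictly greater power at
every alternative in the set. Our sets of alternatives always contain
all values of $(\xi,\tau)$.

By a quadratic we mean a polynomial of degree at most two. A quadratic
score corresponds to a mere change of location and scale, and we exclude
it.

\begin{assumption}\label{ass}
There are $0<\gamma\le1$ and a function $l$, not a.e.\ equal to a
quadratic, such that
\[
\frac{f(x;\theta)-\phi(x)}{\theta}\to l(x)\phi(x)
\quad\text{in } L^1\big((1+|x|)^\gamma dx\big)
\qquad(\theta\downarrow0).
\]
\end{assumption}

The Fisher information need not be finite. Let $(A,B)$ denote
$(\bar x,s)$ in the standard case $(\xi,\tau)=(0,1)$. Its null density
is
\[
w(a,b)\propto b^{n-2}\exp\big(-n(a^2+b^2)/2\big),\qquad a\in\R,\ b>0 .
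\]
The power of an invariant test $\psi$ has derivative
$\int\psi Q\,d\omega$ at $\theta=0$, where
\begin{equation}\label{eq:qloc}
Q(z)=\iint q_z(a,b)\,da\,db,\qquad
q_z(a,b)=w(a,b)\sum_{i=1}^n l(a+bz_i).
\end{equation}
We shall see that the level sets of $Q$ are null. Hence the LBI test is
$\psi_0=1\{Q>k\}$, as in Theorem 1 of \cite{TMK}. Let $H_r$ be the monic
Hermite polynomial of degree $r$ for the weight $\phi$.

\begin{theorem}\label{thm:1}
Let $n\ge7$ and $0<\alpha<1$. Under Assumption \ref{ass} the following
are equivalent.
\begin{enumerate}
\item[(i)] The LBI test is admissible against $\{0<\theta\le\theta_0\}$
for every $\theta_0>0$.
\item[(ii)] Up to a null set, its critical region is $\{\tilde m_r>c\}$
or $\{\tilde m_r<c\}$ for some integer $r\ge3$ and some $c$.
\item[(iii)] For some integer $r\ge3$, the score $l(x)$ is a.e.\ a
nonzero multiple of $H_r(\sqrt n\,x)$ plus a quadratic.
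\end{enumerate}
If they fail, there is $\theta_0>0$ such that the LBI test is strictly
dominated against $\{0<\theta\le\theta_0\}$ by a test $\psi(T,z)$.
Moreover, for each fixed $\theta\in(0,\theta_0]$, the MPI test against
$f(\cdot;\theta)$ is then strictly dominated as well.
\end{theorem}

The polynomial $H_r(\sqrt n\,x)$ is proportional to
$x^r-\binom r2n^{-1}x^{r-2}+\cdots$. For $r=3,4$ the lower terms form a
quadratic. For $r\ge5$ the second coefficient determines $n$. This gives
the following.

\begin{corollary}
Under Assumption \ref{ass}, property (i) holds for two different sample
sizes $n\ge7$ if and only if $l$ is a nonzero multiple of $x^3$ or of
$x^4$ plus a quadratic. In that case the LBI test is the one-sided
skewness or kurtosis test, and (i) holds for all $n\ge7$.
\end{corollary}

We apply this to the families of \cite{TMK}. The kurtosis test is
admissible against the $t$-family with unspecified degrees of freedom.
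For the generalized hyperbolic family of their Section 3.1.1, the score
is a multiple of $x^4+4\beta x^3$ plus a quadratic. So for every
$\beta\ne0$ the LBI combination of skewness and kurtosis is strictly
dominated against small departures. The same holds for the LBI test
against the stable family. There Assumption \ref{ass} follows, after
rescaling, from the bound
$|\partial f/\partial\theta|\le M|x|^{\theta-3}\log|x|$ for large $|x|$
in their Lemma 2. The score is not a polynomial, because the
$\theta$-derivative of the characteristic function contains the factor
$t^2\log|t|$.

\section{Testing against a fixed location-scale family}
\label{sec:fixed}

Now let the alternative be the location-scale family of one density $f$.
The density of $(A,B,z)$ with respect to $da\,db\,\omega(dz)$ is
\begin{equation}\label{eq:qfix}
q_z(a,b)=C_n\,b^{n-2}\prod_{i=1}^n f(a+bz_i).
\end{equation}
Thus $Q(z)=\iint q_z\,da\,db$ is the likelihood ratio of $z$, and the
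MPI test rejects for large $Q$.

\begin{theorem}\label{thm:2}
Let $n\ge8$ and let $f(x)=E[\sigma^{-1}\phi(x/\sigma)]$ be a non-normal
scale mixture of normal densities. Suppose that
$E\sigma^{-9}+E\sigma^\eta<\infty$ for some $\eta>0$, or that $f$ is
double-exponential. Then for all but countably many $\alpha$ the MPI
test of normality against $f$ is strictly dominated by a test
$\psi(T,z)$. At these levels no invariant test is admissible.
\end{theorem}

The theorem covers each $t$-distribution (including the Cauchy), the
logistic distribution, each non-normal symmetric stable distribution and
finite scale mixtures. See \cite{AM} on such mixture representations. We
do not know whether exceptional levels really occur. The proof shows
that a given level is not exceptional if $E_f[A/B\mid z]\ne0$ at one
point of the boundary $\partial$ defined in the next section.

Some condition on $f$ is necessary, as the two tests of \cite{U70} show.

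\begin{proposition}\label{prop}
For $n\ge3$ and $0<\alpha<1$, the MPI tests of normality against the
uniform family and against the exponential family are admissible.
\end{proposition}

\section{Modifying a test along its boundary}
\label{sec:tools}

In this section $q_z$ is either (\ref{eq:qloc}) or (\ref{eq:qfix}). Let
$\Omega$ be the part $z_1<\dots<z_n$ of the sphere. It is a connected
analytic manifold of dimension $n-2$. We verify in the appendix that $Q$
is real-analytic and non-constant on $\Omega$. Its level sets are then
null, and $\psi_0=1\{Q>k\}$ with $\omega(Q>k)=\alpha$.

Let $\partial$ be the set of points of $\Omega$ lying in the closures of
both $\{Q>k\}$ and $\{Q<k\}$. Identifying densities with signed
measures, put
\[
\M=\operatorname{span}\{q_z-q_{z'}:z,z'\in\partial\}.
\]
Every $\mu\in\M$ has total mass zero. An invariant test is therefore
indifferent between points of $\partial$. A test that sees $T$ need not
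be, and we shall move rejection probability between such points
according to the value of $T$.

Put $t=\xi/\tau$, so that $(T,z)$ is distributed as $((t+A)/B,z)$.
Define
\[
K_\mu v(t)=\int v\Big(\frac{t+a}{b}\Big)\,d\mu(a,b),\qquad
\br t=\sqrt{1+t^2},\qquad \rho(t)=\br t^{-\gamma},
\]
where $0<\gamma\le1$. With $N=1+|a|+b$ we have
\begin{equation}\label{eq:ratio}
\frac1N\le\frac{\br{(t+a)/b}}{\br t}\le\frac Nb .
\end{equation}

\begin{lemma}\label{lem:modify}
Suppose that $z\mapsto q_z$ is continuous from $\Omega$ to
$L^1(N^\gamma da\,db)$. Suppose also that there are finitely many
$\mu_i\in\M$ and continuous functions $v_i=O(\rho)$ with
\begin{equation}\label{eq:goal}
\inf_{t\in\R}\ \rho(t)^{-1}\sum_iK_{\mu_i}v_i(t)>0 .
\end{equation}
Then there are $\epsilon,C>0$ such that, for every invariant test
$\psi_1$ of size $\alpha$ with $\omega(\psi_1\ne\psi_0)\le\epsilon$,
some similar test $\psi(T,z)$ of size $\alpha$ satisfies
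$|\psi-\psi_1|\le C\rho(T)$ and, for all $t$,
\begin{equation}\label{eq:gain}
\iiint\Big\{\psi\Big(\frac{t+a}b,z\Big)-\psi_1(z)\Big\}
q_z(a,b)\,da\,db\,\omega(dz)\ge\frac\epsilon2\rho(t).
\end{equation}
\end{lemma}

\begin{proof}
Collecting terms and rescaling, we get distinct
$z^1,\dots,z^m\in\partial$ and functions $u_j=O(\rho)$ with
$\sum_ju_j=0$ and $\sum_jK_{q_{z^j}}u_j\ge\rho$. Let $u_j^\pm$ be the
positive and negative parts of $u_j$. By (\ref{eq:ratio}) and
continuity there are disjoint neighborhoods $U_j$ of $z^j$ such that
$|K_{q_z-q_{z^j}}u_j^\pm|\le\rho/(4m)$ for $z\in U_j$. Put
\[
D_j^i=\{z\in U_j:\psi_0(z)=\psi_1(z)=i\},\qquad i=0,1 .
\]
Since $z^j\in\partial$, the measures of these sets are bounded away from
zero when $\epsilon$ is small. So for small $\epsilon$
\[
\psi(T,z)=\psi_1(z)+\epsilon\sum_j\Big\{
u_j^+(T)\frac{1_{D_j^0}(z)}{\omega(D_j^0)}
-u_j^-(T)\frac{1_{D_j^1}(z)}{\omega(D_j^1)}\Big\}
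\]
takes values in $[0,1]$. We have $\int\psi(T,z)\,\omega(dz)=\alpha$ for
every $T$, so $\psi$ is similar. The left-hand side of (\ref{eq:gain})
is at least $\epsilon(\rho-2m\cdot\rho/(4m))$.
\end{proof}

We make no claim that the gain in power is numerically large. The next
lemma allows us to treat $\partial$ as a smooth hypersurface.

\begin{lemma}\label{lem:surface}
(a) The zero set of a nonzero analytic function on $\Omega$ is covered
by countably many connected analytic hypersurfaces.

(b) If countably many connected analytic hypersurfaces cover $\partial$,
then one of them, $S$, has the property that every analytic function on
$\Omega$ vanishing on $\partial$ vanishes on $S$. In particular such an
$S$ exists, by (a) applied to $Q-k$.
\end{lemma}

\begin{proof}
(a) Use countably many charts. At a zero of order $j$, some partial
derivative $D$ of order $j-1$ satisfies $D=0$ and $\nabla D\neq0$. Take
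the components of the sets $\{D=0,\nabla D\ne0\}$.

(b) The closures of $\{Q>k\}$ and $\{Q<k\}$ cover $\Omega$. So every
connected subset of $\Omega$ meeting both sets meets $\partial$, and in
particular $\partial\ne\emptyset$. In a coordinate ball around a point
of $\partial$, take a segment joining the two open sets. All nearby
parallel segments also join them, and hence meet $\partial$. Thus
$\partial$ has positive $(n-3)$-dimensional Hausdorff measure, and so
has its intersection with one of the hypersurfaces, $S$. An analytic
function on $S$ vanishing on a set of positive measure is zero.
\end{proof}

The last lemma is the argument of \cite{LS}, written for a signed
kernel.

\begin{lemma}\label{lem:LS}
Let $y$ range over a $\sigma$-finite measure space. Suppose that
$\iint(1+|a|)|h(a,y)|\,da\,dy<\infty$ and that
$\bar h(y)=\int h(a,y)\,da\ne0$ a.e. Let $0\le\psi\le1$ and
$\Delta(x,y)=\psi(x,y)-1\{\bar h(y)>0\}$. If
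$\iint\Delta(t+a,y)h(a,y)\,da\,dy\ge0$ for all $t$, then $\Delta=0$ a.e.
\end{lemma}

\begin{proof}
We have $\Delta\bar h=-|\Delta\bar h|$. Integration over $|t|\le R$
gives
\[
\int\!\!\int_{-R}^R|\Delta\bar h|\,dx\,dy\le
\iint h(a,y)\Big(\int_R^{R+a}-\int_{-R}^{-R+a}\Big)\Delta(x,y)\,dx\;da\,dy .
\]
The right-hand side is at most $2\iint|ah|$. Hence
$\int|\Delta(x,y)|dx<\infty$ for almost all $y$. By dominated
convergence the right-hand side then tends to zero as $R\to\infty$.
\end{proof}

\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries for Theorem \ref{thm:1}}

Here and in Section \ref{app:1}, expectations are taken under the
standard normal distribution. Thus $A\sim N(0,1/n)$ and
$nB^2\sim\chi^2_{n-1}$ are independent. Let
$I=(-\sqrt{n-1},\sqrt{n-1})$ and note that $\Omega\subset I^n$.

Let $|x|\le x_0<\sqrt{n-1}$, $\delta=n-1-x_0^2$ and $u=a+bx$. The
Cauchy--Schwarz inequality gives $n(a^2+b^2)\ge u^2+\delta(a^2+b^2)$.
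Hence, with $W=N^4(1+b^{-3})$,
\begin{equation}\label{eq:bound}
W(a,b)\,w(a,b)\le C\phi(u)e^{-\delta b^2/4}.
\end{equation}
It follows that $\iint Ww\,|l(a+bx)|\,da\,db\le C\int|l|\phi$.
Approximating $l$ in $L^1(\phi\,dx)$ by continuous functions of compact
support, we see that $z\mapsto q_z$ is continuous from $\Omega$ to
$L^1(W\,da\,db)$.

Consider the functions
\[
G(x)=E[A^ig(B)\,l(A+Bx)]=\iint l(u)(u-bx)^ig(b)\,w(u-bx,b)\,du\,db,
\]
where $i=0,1,2$ and $g(b)$ is $\log b$ or $b^{-\zeta}$, $|\zeta|\le3$.
Giving $x$ a small imaginary part $y$ multiplies $|w|$ by
$e^{nb^2y^2/2}$. So (\ref{eq:bound}) shows that $G$ is analytic on $I$
and may be differentiated under the integral sign. Put
\[
\bar l(y)=E\,l(A+y),\qquad d_j=\bar l^{(j)}(0),\qquad
\beta_\zeta=EB^\zeta .
\]
The function $\bar l$ is entire. We have $E[A\,l(A+y)]=\bar l'(y)/n$ and
$E[A^2l(A+y)]=\bar l(y)/n+\bar l''(y)/n^2$. Therefore
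\begin{equation}\label{eq:taylor}
G^{(j)}(0)=E[g(B)B^j]\times
\begin{cases}
d_j&(i=0),\\ d_{j+1}/n&(i=1),\\ d_j/n+d_{j+2}/n^2&(i=2).
\end{cases}
\end{equation}
In particular $Q(z)=\sum_iL(z_i)$, where $L(x)=E\,l(A+Bx)$ is analytic
on $I$ and $L^{(j)}(0)=\beta_jd_j$.

The map $l\mapsto\bar l$ is injective, by uniqueness of the Laplace
transform, and it sends $H_r(\sqrt n\,x)$ to $(\sqrt n\,y)^r$. So under
Assumption \ref{ass} at least one of $d_3,d_4,\dots$ is nonzero, and $L$
is not a quadratic. Condition (iii) says that exactly one of them is
nonzero.

\begin{lemma}\label{lem:additive}
Let $n\ge7$. Then $Q$ is not constant on $\Omega$. If $G$ is analytic on
$I$ and $\sum_iG(z_i)$ is constant on $\partial$, then $G-\lambda L$ is
a quadratic for some $\lambda\in\R$.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_m$ be analytic on $I$, and suppose that the $n\times m$
matrix $(g_j(z_i))$ has rank less than $m$ on a submanifold of $I^n$ of
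dimension at least $m$. We claim that the $g_j$ are linearly dependent.
Near a point of maximal rank choose a smooth unit null vector $e(z)$. It
takes values in a sphere of dimension $m-1$, so by the rank theorem it
is constant along some non-constant curve. Along this curve some $z_i$
covers an interval, on which $\sum_je_jg_j$ vanishes. Analyticity proves
the claim.

If $\sum_iG(z_i)$ is constant on a submanifold, the vector
$(G'(z_i))_i$ is normal to it. Since $\Omega$ has codimension two in
$\R^n$, constancy of $Q$ on $\Omega$ would make $1,x,L'$ dependent,
which is false. The hypersurface $S$ of Lemma \ref{lem:surface} has
codimension three in $\R^n$ and dimension $n-3\ge4$. On $S$ both $Q$ and
$\sum_iG(z_i)$ are constant. Hence $1,x,L',G'$ are dependent.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}\label{app:1}

Under (iii), $L$ is a nonzero multiple of $x^r$ plus a quadratic, which
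gives (ii). Under (ii), $\tilde m_r$ is constant on $\partial$, and
Lemma \ref{lem:additive} with $G=x^r$ gives (iii).

Assumption \ref{ass} implies
\begin{equation}\label{eq:prod}
\prod_if(x_i;\theta)=\prod_i\phi(x_i)\Big\{1+\theta\sum_il(x_i)\Big\}
+o(\theta)\quad\text{in }L^1\Big(\prod_i(1+|x_i|)^\gamma dx\Big).
\end{equation}

\paragraph{(iii) implies (i).}
Let $\psi$ have level $\alpha$ and be at least as powerful as $\psi_0$
for $0<\theta\le\theta_0$. Letting $\theta\to0$ shows that $\psi$ is
similar. By completeness, $E[\psi-\psi_0\mid\bar x,s]=0$. Compare the
derivatives of the powers at $\theta=0$ for $(\xi,\tau)=(t,1)$. For any
polynomial $g$ we get
\[
\iiint\{\psi(t+a,b,z)-\psi_0(z)\}\,h(a,b,z)\,da\,db\,\omega(dz)\ge0,
\]
where $\psi$ is written as a function of $(\bar x,s,z)$ and
$h=w(a,b)\{\sum_il(a+bz_i)-g(b)\}$. Since $\bar l$ is a multiple of
$y^r$ plus a quadratic, we can choose $g$ so that
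\[
\sum_i\bar l(bz_i)-g(b)=b^r\{Q(z)-k\}/\beta_r .
\]
Then $\int h\,da$ has the sign of $Q-k$. Lemma \ref{lem:LS} with
$y=(b,z)$ gives $\psi=\psi_0$ a.e.

\paragraph{Domination when (iii) fails.}
Now at least two of $d_3,d_4,\dots$ are nonzero. We prove
(\ref{eq:goal}) by contradiction in Steps 1--4 and conclude in Step 5.

\medskip\noindent\emph{Step 1.}
For $\mu\in\M$ and $|\operatorname{Re}\zeta|<3$ let
$M_\mu(\zeta)=\int b^{-\zeta}d\mu$, so that $M_\mu(0)=0$. We claim that
for each real $\zeta\neq0$ some $\mu$ has $M_\mu(\zeta)\ne0$, and that
some $\mu$ has $M_\mu'(0)\ne0$.

If $M_\mu(\zeta)=0$ for all $\mu$, then Lemma \ref{lem:additive} applies
to $G(x)=E[B^{-\zeta}l(A+Bx)]$. By (\ref{eq:taylor}),
$\beta_{j-\zeta}/\beta_j$ is the same for all $j\ge3$ with $d_j\ne0$. If
$M_\mu'(0)=0$ for all $\mu$, the same follows for
$E[B^j\log B]/\beta_j$. Both contradict the strict convexity of
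$\zeta\mapsto\log\beta_\zeta$.

\medskip\noindent\emph{Step 2: a generalized prior.}
We use the usual separation argument of admissibility theory. Let
$\mathcal E$ be the space of continuous $v$ for which $v/\rho$ has
finite limits at $\pm\infty$. Division by $\rho$ identifies it with
$C[-\infty,\infty]$. By (\ref{eq:ratio}) and dominated convergence,
$K_\mu$ maps $\mathcal E$ into itself and multiplies both limits by
$M_\mu(-\gamma)$.

Suppose that (\ref{eq:goal}) cannot be achieved. Then the span of
$\{K_\mu v:\mu\in\M,v\in\mathcal E\}$ misses the open convex cone
$\{v:\inf v/\rho>0\}$. By the Hahn--Banach theorem, some nonzero finite
positive measure on $[-\infty,\infty]$ annihilates all $K_\mu v/\rho$.
It is not concentrated on $\{\pm\infty\}$, as we see by taking $v=\rho$
and $M_\mu(-\gamma)\ne0$. Dividing its restriction to $\R$ by $\rho$, we
obtain a positive measure $\pi\ne0$ with $\int\rho\,d\pi<\infty$ and
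\begin{equation}\label{eq:prior}
\int K_\mu v\,d\pi=0\qquad
\text{for all $\mu\in\M$ and all continuous $v=o(\rho)$.}
\end{equation}

\medskip\noindent\emph{Step 3: $\pi$ is finite and has a second moment.}
Let $\zeta_0\ge-\gamma$ be the abscissa of convergence of
$F(\zeta)=\int\br t^\zeta d\pi$. Landau's theorem states that the
Laplace transform of a positive measure is singular at its abscissa of
convergence, if this is finite \citep[Chapter II, Theorem 5b]{Widder}.
We use it to show that $\zeta_0\ge3$.

Locally uniformly in $|\operatorname{Re}\zeta|<3$,
\begin{equation}\label{eq:rem}
\big|\br{(t+a)/b}^\zeta-b^{-\zeta}\br t^\zeta\big|
\le C\,W(a,b)\br t^{\operatorname{Re}\zeta-1}.
\end{equation}
For $\br t\ge2N$ this holds because $b\br{(t+a)/b}/\br t$ differs from
$1$ by at most $N/\br t$. For $\br t<2N$, bound each of the two terms by
$N^3(1+b^{-3})\br t^{\operatorname{Re}\zeta}$ using (\ref{eq:ratio}),
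and multiply by $2N/\br t>1$.

Suppose that $\zeta_0<3$. Let $R_\mu(\zeta)$ be the integral with
respect to $\mu\times\pi$ of the difference in (\ref{eq:rem}). It is
analytic for $-3<\operatorname{Re}\zeta<\min(\zeta_0+1,3)$. Taking
$v=\br\cdot^\zeta$ in (\ref{eq:prior}) gives
\[
M_\mu(\zeta)F(\zeta)=-R_\mu(\zeta)
\]
for $-3<\operatorname{Re}\zeta<-\gamma$, and so for
$-3<\operatorname{Re}\zeta<\zeta_0$. If $\zeta_0\ne0$, choose $\mu$ with
$M_\mu(\zeta_0)\ne0$. If $\zeta_0=0$, choose $\mu$ with $M_\mu'(0)\ne0$,
and note that $R_\mu(0)=0$ because its integrand vanishes. In both cases
$-R_\mu/M_\mu$ continues $F$ analytically to a neighborhood of
$\zeta_0$. This contradicts Landau's theorem.

\medskip\noindent\emph{Step 4: the moments of $\pi$ are impossible.}
Normalize $\pi$ to be a probability measure, with mean $m$ and variance
$V\ge0$. By truncation and dominated convergence, (\ref{eq:prior})
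extends to $v(T)=T$ and $v(T)=T^2$. So Lemma \ref{lem:additive} applies
to the functions
\[
E\Big[\frac{m+A}{B}\,l(A+Bx)\Big],\qquad
E\Big[\frac{V+(m+A)^2}{B^2}\,l(A+Bx)\Big].
\]
Put $g_j=\beta_j/\beta_{j-1}$, so that $g_{j-1}g_j=(n+j-3)/n$. By
(\ref{eq:taylor}) there are $\lambda,\lambda'$ such that for all $j\ge3$
\begin{gather}
d_{j+1}=n(\lambda g_j-m)\,d_j,\label{eq:rec}\\
\Big(V+m^2+\frac1n\Big)d_j+\frac{2m}nd_{j+1}+\frac{d_{j+2}}{n^2}
=\lambda'g_{j-1}g_j\,d_j.\label{eq:rec2}
\end{gather}
Since two of the $d_j$ are nonzero, (\ref{eq:rec}) forces $d_3\ne0$ and
$d_4\ne0$. Substitute (\ref{eq:rec}) into (\ref{eq:rec2}) and use
$g_jg_{j+1}=g_{j-1}g_j+1/n$. For every $j\ge3$ with $d_j\ne0$ we obtain
\begin{equation}\label{eq:key}
D-m\lambda(g_{j+1}-g_j)=\kappa(n+j-3),\qquad
D=V+\frac{1+\lambda^2}{n},
\end{equation}
where $\kappa=(\lambda'-\lambda^2)/n$.

We need two classical properties of $U(x)=\Gamma(x+\frac12)/\Gamma(x)$,
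in terms of which $g_j=\sqrt{2/n}\,U((n+j-2)/2)$. The first is the beta
integral
\[
U(x)=\frac1{2\sqrt\pi}\int_0^1(1-y^x)\,y^{-1/2}(1-y)^{-3/2}dy .
\]
It shows that the third differences of $(g_j)$ are positive. The second
is Kazarinoff's inequality $U(x)^2>x-\frac14$. It holds because
$U(x)^2/(x-\frac14)$ tends to $1$ at infinity and, for $x>\frac14$, is
multiplied by $1-1/(16x^3+12x^2)<1$ when $x$ is replaced by $x+1$.

Suppose that $d_5\ne0$. The second difference of (\ref{eq:key}) over
$j=3,4,5$ gives $m\lambda=0$. Then $\kappa=0$ and $D=0$, which is
impossible.

Suppose that $d_5=0$. Then $m=\lambda g_4$. Eliminating $\kappa$ from
(\ref{eq:key}) for $j=3,4$ gives
\begin{align*}
D&=\lambda^2g_4\{(n+1)(g_4-g_3)-n(g_5-g_4)\}\\
 &=\lambda^2\Big\{(2n+1)g_4^2-\frac{(n+1)^2}n-(n+2)\Big\}.
\end{align*}
Kazarinoff's inequality gives $ng_3^2>n+\frac12$. Since
$g_3g_4=(n+1)/n$, this means $(2n+1)g_4^2<2(n+1)^2/n$. Hence
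$D\le\lambda^2/n$, so $V\le-1/n$, which is again impossible. This proves
(\ref{eq:goal}).

\medskip\noindent\emph{Step 5: comparison of powers.}
Let $\psi_1$ and $\psi$ be as in Lemma \ref{lem:modify}. By
(\ref{eq:ratio}), in terms of a sample $x$ from the standard member,
\[
|\psi((t+A)/B,z)-\psi_1(z)|\le C'\rho(t)\prod_i(1+|x_i|)^\gamma .
\]
Both tests are similar. By (\ref{eq:prod}) and (\ref{eq:gain}), the
power of $\psi$ exceeds that of $\psi_1$ by at least
\[
\theta\{\epsilon/2+o(1)\}\rho(t),
\]
where $o(1)$ is uniform in $t$ and $\psi_1$. The choice $\psi_1=\psi_0$
shows that the LBI test is strictly dominated for small $\theta_0$. In
particular (i) fails.

Finally, let $\Lambda_\theta(z)$ be the likelihood ratio of $z$ and let
$\psi_\theta$ be an MPI test of size $\alpha$. By (\ref{eq:prod}),
$(\Lambda_\theta-1)/\theta\to Q$ in $L^1(\omega)$. The distribution
function of $Q$ is continuous, and it is strictly increasing at $k$
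because $\Omega$ is connected. So the critical values of
$(\Lambda_\theta-1)/\theta$ converge to $k$, and
$\omega(\psi_\theta\ne\psi_0)\to0$. We may therefore take
$\psi_1=\psi_\theta$ for small $\theta$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:2}}

Here expectations are taken under $f$, and $q_z$ is (\ref{eq:qfix}).
Given independent copies $\sigma_1,\dots,\sigma_n$ of $\sigma$, the
$x_i$ are independent $N(0,\sigma_i^2)$. For the double-exponential
density, $\sigma^2$ is exponential. So in all cases $\sigma$ is
non-degenerate, $E|\log\sigma|<\infty$, and $E\sigma^\eta<\infty$ for
some $\eta>0$. Put
\[
J(z)=\iint\frac ab\,q_z(a,b)\,da\,db,\qquad
W_1(a,b)=\Big(1+\frac{|a|}b\Big)^2(1+b)^{\eta/2}.
\]

\noindent\emph{Step 1: regularity.}
We first show that $E(A/B)^4<\infty$. Condition on the $\sigma_i$, and
suppose that $\sigma_1$ is the smallest. We have $|A|\le|x_1|+\sqrt nB$,
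and $B$ is at least a constant times the length of
$(x_i-x_1)_{i\ge2}$. Given $x_1$, this vector has density at most
$\sigma_1^{-(n-1)}$ in dimension $n-1>4$. So the conditional mean of
$B^{-4}$ is at most $C\sigma_1^{-4}$, and the claim follows. By the
Cauchy--Schwarz inequality, $EW_1(A,B)<\infty$.

Put $P=\sum_i\sigma_i^{-2}$ and
\[
\bar z_\sigma=\frac1P\sum_i\frac{z_i}{\sigma_i^2},\qquad
V_\sigma(z)=\frac1P\sum_{i<j}\frac{(z_i-z_j)^2}{\sigma_i^2\sigma_j^2}.
\]
Then $q_z$ is a constant times the expectation over the $\sigma_i$ of
\[
\frac{b^{n-2}}{\sigma_1\cdots\sigma_n}
\exp\Big(-\frac{b^2}2\big\{P(a/b+\bar z_\sigma)^2+V_\sigma(z)\big\}\Big).
\]
For fixed $\sigma_i$ this is continuous in $z$ with values in
$L^1(W_1da\,db)$. We have $|\bar z_\sigma|\le\sqrt n$, and
$V_\sigma(z)/V_\sigma(z')$ is bounded, uniformly in the $\sigma_i$, for
$z,z'$ in a compact subset of $\Omega$. Substituting
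$u=a/b+\bar z_\sigma$ and rescaling $b$, we see that the norms at $z$
and $z'$ are uniformly comparable. Their expectation is finite for
almost all $z$, and hence for all $z\in\Omega$. By dominated
convergence, $z\mapsto q_z$ is continuous from $\Omega$ to
$L^1(W_1da\,db)$.

Integration gives $Q=E[c_\sigma V_\sigma^{-(n-1)/2}]$ and
$J=-E[c_\sigma\bar z_\sigma V_\sigma^{-(n-1)/2}]$, where $c_\sigma>0$
does not depend on $z$. Each $z'\in\Omega$ has a complex neighborhood,
independent of the $\sigma_i$, on which
$\operatorname{Re}V_\sigma(z)\ge V_\sigma(z')/2$. So $Q$ and $J$ are
analytic on $\Omega$.

\medskip\noindent\emph{Step 2: $Q$ is not constant and $J\not\equiv0$.}
Both functions are symmetric in $z_1,\dots,z_n$, so we may work on the
whole sphere. The invariant statistic
$\log|(x_1-x_2)/\sqrt2|-\log|(x_1-x_2+x_3-x_4)/2|$ has mean zero under
$H_0$. Under $f$ its mean is
\[
\frac12E\log\frac{\sigma_1^2+\sigma_2^2}2
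-\frac12E\log\frac{\sigma_1^2+\dots+\sigma_4^2}4<0
\]
by Jensen's inequality. So $Q$ is not constant.

Let $\chi$ be a smooth probability density on the hyperplane
$\sum u_i=0$, supported near $u^0=(n-1,-1,\dots,-1)$. For $y\ne0$ in the
hyperplane put
\[
g(y)=\int_0^\infty\!\!\int\chi(u)\sin(r\,u\cdot y)\,du\,dr .
\]
The inner integral is a Schwartz function of $ry$, so the integral of
its absolute value over $r$ is at most $C/\|y\|$. Thus $g$ is bounded on
the sphere, and $g(Bz)=g(z)/B$. Also $u\cdot Bz=u\cdot x$, and
\[
E[A\sin(r\,u\cdot x)\mid\sigma_1,\dots,\sigma_n]
=\frac rn\sum_i\sigma_i^2u_i\,
\exp\Big(-\frac{r^2}2\sum_i\sigma_i^2u_i^2\Big).
\]
By Fubini's theorem, applied conditionally on the $\sigma_i$,
\[
\int Jg\,d\omega=E[A\,g(Bz)]
=\frac1n\int\chi(u)\,
E\frac{\sum_i\sigma_i^2u_i}{\sum_i\sigma_i^2u_i^2}\,du .
\]
The ratio is bounded and continuous for $u$ near $u^0$. At $u^0$ it
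equals $(nY-1)/\{1+n(n-2)Y\}$, where $Y=\sigma_1^2/\sum_i\sigma_i^2$.
This is a strictly concave function of the non-degenerate variable $Y$,
and it vanishes at $EY=1/n$. Its mean is therefore negative. So
$\int Jg\,d\omega<0$ if the support of $\chi$ is small, and
$J\not\equiv0$.

Cover $\{J=0\}$ by countably many hypersurfaces as in Lemma
\ref{lem:surface}(a). If $J$ vanishes on $\partial$, then $Q\equiv k$ on
one of them, by part (b). This can happen for only countably many $k$,
and hence for only countably many $\alpha$. We exclude these levels.

Take $z\in\partial$ with $J(z)\neq0$ and let $z^*=(-z_n,\dots,-z_1)$.
Since $f$ is symmetric, $z^*\in\partial$ and $q_{z^*}(a,b)=q_z(-a,b)$.
Thus $\mu=(q_z-q_{z^*})/(2J(z))$ belongs to $\M$, and
\begin{equation}\label{eq:mu}
\text{the $b$-marginal of $\mu$ is zero},\qquad\int\frac ab\,d\mu=1 .
\end{equation}

\medskip\noindent\emph{Step 3: some $\nu\in\M$ has a nonzero
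$b$-marginal.}
Suppose not. Then the function $b\mapsto\int\prod_if(a+bz_i)\,da$ is the
same for all $z\in\partial$.

First let $E\sigma^{-9}<\infty$. Then $f$ and its first eight
derivatives are continuous, bounded and integrable, so this function is
of class $C^8$. Its Taylor coefficients $P_6(z)$ and $P_8(z)$ of orders
six and eight at $b=0$ are constant on $\partial$. With $\ell=\log f$
and $p_j=\sum_iz_i^j$, they are obtained by expanding
\[
f(a)^n\exp\Big(\sum_{j=2}^8\ell^{(j)}(a)\,p_j\,b^j/j!\Big)
\]
in $b$ and integrating over $a$. Each term of order at most $8\le n$ is
integrable, being a homogeneous polynomial of degree $n$ in $f$ and its
derivatives.

Since $p_2=n$, we regard $P_6$ and $P_8$ as polynomials in
$p_3,\dots,p_n$, which are local coordinates on $\Omega$. Give $p_j$ the
weight $j$. The parts of highest weight have the form
\[
c_1p_6+c_2p_3^2,\qquad c_3p_8+c_4p_3p_5+c_5p_4^2,
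\]
where $c_2$ and $c_5$ are positive multiples of $\int f^n(\ell^{(3)})^2$
and $\int f^n(\ell^{(4)})^2$. Both are positive because $f$ is not
normal. A common factor of the two parts can involve only $p_3$ and
$p_6$. It then divides the coefficient $c_5$ of $p_4^2$, so it is
constant. Hence $P_6-c$ and $P_8-c'$ are coprime for all constants
$c,c'$, and their common zero set has codimension at least two. It
cannot contain the hypersurface $S$ of Lemma \ref{lem:surface}, a
contradiction.

Next let $f(x)=e^{-|x|}/2$. The function is now a constant times
$b\int e^{-bD_z(u)}du$, where $D_z(u)=\sum_i|z_i-u|$. It determines the
image of Lebesgue measure under the convex piecewise linear function
$D_z$. Apart from a possible atom at $\min D_z$, this image has a step
density, which jumps exactly at the values $D_z(z_i)$. So the finite set
of these values is the same for all $z\in\partial$. The relations
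\[
D_z(z_{i+1})-D_z(z_i)=(2i-n)(z_{i+1}-z_i),\qquad
D_z(z_1)+D_z(z_n)=n(z_n-z_1)
\]
show that the vector $(D_z(z_i))_i$ determines $z\in\Omega$. Hence
$\partial$ is finite. This contradicts the positivity of its Hausdorff
measure, shown in the proof of Lemma \ref{lem:surface}.

\medskip\noindent\emph{Step 4: construction of the improvement.}
The function $\gamma\mapsto\int b^\gamma d\nu$ is analytic for
$0<\operatorname{Re}\gamma<\eta/2$, and by Step 3 it is not identically
zero. Changing the sign of $\nu$ if necessary, we can choose
$0<\gamma\le\min(1,\eta/4)$ with
\[
\int b^\gamma d\nu>0,\qquad
\int\Big|\frac ab\Big|\,|b^{2\gamma}-1|\,d|\mu|\le\frac12 .
\]
Then $N^\gamma\le W_1$, so the continuity required in Lemma
\ref{lem:modify} holds. Use the norm $\|h\|=\sup|h|/\rho$. It satisfies
\begin{equation}\label{eq:norm}
\|h(\cdot+x)\|\le(1+|x|)^\gamma\|h\|,\qquad
\|h(\cdot/b)\|\le(1+b)^\gamma\|h\|.
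\end{equation}
Hence the operators
\[
K^1h(t)=\int\frac ab\,h(t/b)\,d\mu,\qquad K^0h(t)=\int h(t/b)\,d\nu
\]
are bounded.

The ratio $\rho^2(t/b)/\rho^2(t)$ lies between $1$ and $b^{2\gamma}$. So
(\ref{eq:mu}) and the choice of $\gamma$ give $K^1(\rho^2)\ge\rho^2/2$.
The function $K^0\rho/\rho$ is bounded, and it tends to
$\int b^\gamma d\nu>0$ at $\pm\infty$. Therefore, for a sufficiently
small $\delta>0$ and some $c>0$,
\[
K^1(\rho^2)+\delta K^0\rho\ge3c\rho .
\]
Since $\rho^2=o(\rho)$, it can be approximated in norm by smooth
functions of compact support. Since $\int\rho\,dt=\infty$, their
integrals can be made zero by corrections of arbitrarily small norm. So
there is a smooth $h$ of compact support with
$K^1h'+\delta K^0\rho\ge2c\rho$.

For $R\ge1$ put $v_1(T)=R\,h(T/R)$ and $v_2(T)=\delta\rho(T/R)$. Both
are $O(\rho)$. Because the $b$-marginal of $\mu$ is zero,
\begin{align*}
K_\mu v_1(Rt)&=\int\frac ab\int_0^1
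h'\Big(\frac tb+\frac{ua}{bR}\Big)du\,d\mu,\\
K_\nu v_2(Rt)&=\delta\int\rho\Big(\frac tb+\frac a{bR}\Big)d\nu .
\end{align*}
Translates of $h'$ and of $\rho$ depend continuously in norm on the
shift. By (\ref{eq:norm}) and dominated convergence, these two functions
of $t$ converge in norm to $K^1h'$ and $\delta K^0\rho$ as $R\to\infty$.
For large $R$ we conclude that
\[
K_\mu v_1(t)+K_\nu v_2(t)\ge c\rho(t/R)\ge c\rho(t)\qquad(t\in\R).
\]
This is (\ref{eq:goal}). Apply Lemma \ref{lem:modify} with
$\psi_1=\psi_0$. The left-hand side of (\ref{eq:gain}) is now exactly
the gain in power. Every other invariant test of size $\alpha$ has at
most the power of $\psi_0$, so it is strictly dominated too.
\hfill$\Box$

\subsection{Proof of Proposition \ref{prop}}

Under either alternative, the density of $(B,z)$ is proportional to
$b^{n-2}g(b\,u(z))$. For the uniform distribution on $[0,1]$ we have
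$g(x)=(1-x)_+$ and $u=\max z_i-\min z_i$. For the standard exponential
distribution we have $g(x)=e^{-nx}$ and $u=-\min z_i$. So
$Q\propto u^{1-n}$ and the MPI test is $\psi_0=1\{u<c\}$, with
$\omega(u=c)=0$.

Fix $\xi=0$. Under the alternative, give $\tau$ the null distribution of
$B$. Under $H_0$, give $\tau$ the density proportional to
$\tau^{n-2}g(c\tau)$. Let $h_1$ and $h_0$ be the resulting densities of
$(\bar x,s,z)$. Under both, $\bar x$ has a finite mean. The
$(s,z)$-marginal of $h_1$ is $m(s,u(z))$, where
\[
m(s,u)=C\,s^{n-2}E_0\big[B^{1-n}g(su/B)\big]
\]
and $E_0$ is the null expectation. This is strictly decreasing in $u$.
Multiplicative convolution is commutative, so the $(s,z)$-marginal of
$h_0$ is $m(s,c)/\kappa$ for a constant $\kappa>0$.

Thus the integral of $h=h_1-\kappa h_0$ over $\bar x$ has the sign of
$c-u(z)$. A level $\alpha$ test that is everywhere at least as powerful
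as $\psi_0$ satisfies the hypothesis of Lemma \ref{lem:LS} for this $h$,
with $y=(s,z)$. It therefore equals $\psi_0$ a.e. \hfill$\Box$

\end{document}
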